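# A note on how far choice bias can lower choice probabilities under elliptical noise

Claude

*Autonomous unpublished manuscript*

## Abstract

For a thresholded linear read-out of Gaussian neural responses, choice probabilities (CPs) lie closest to 1/2 when both choices are equally frequent. Haefner (2015) proposed this U-shaped dependence on choice bias as a test of the read-out model and as a correction for pooling data. We determine how much of it survives for stimulus-independent elliptical noise, the class in which choice-triggered averages keep their Gaussian form up to a scalar. For three or more neurons and choice fraction $p$, we prove that ${\rm CP}-1/2$ is at least $1/[1+(\gamma-1)(2p-1)^2]$ times its unbiased value in magnitude. Here $\gamma\le\pi/2$ is an explicit function of the correlation between the neuron and the decision variable. For Gaussian noise with a shared fluctuating amplitude, the bound holds with a smaller $\gamma\le\sqrt2$. Both bounds are best possible at every bias and correlation, the first with three neurons and the second at every population size. In particular, the effect of bias can be reversed without changing means, covariances or read-out weights. For weakly correlated neurons and a 90:10 split, widely fluctuating amplitudes can turn the predicted 22% rise into a fall of almost 21%.

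## 1 Introduction

A common way to ask whether a sensory neuron matters for a decision is to measure how well its response predicts the choice across repetitions of one stimulus. The resulting choice probability (Britten et al., 1996), called detect probability (DP) in detection tasks, can only be interpreted through a model. For Gaussian responses, Haefner et al. (2013) expressed it in terms of read-out weights and noise covariances. Haefner (2015) allowed the two choices to be unequally frequent. He obtained an approximate formula in which bias multiplies ${\rm CP}-1/2$ by a universal factor that is at least one. Chicharro et al. (2021) gave the exact solution, extended it to threshold models with feedback and stimulus-dependent covariances, and looked for the predicted U-shape in area MT. All of these formulas rest on Gaussian responses.

Here we ask what the threshold model predicts when the noise is only assumed to be elliptical and independent of the stimulus. We find that bias need not increase CPs, and we compute the largest decrease that it can cause.

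## 2 Results

We use the model of Haefner (2015). The responses of $n$ neurons are $\mathbf r=\mathbf f(s)+\boldsymbol\eta$, where the law of $\boldsymbol\eta$ does not depend on the stimulus. The subject makes choice 1 if $\mathbf w^\top\mathbf r>\theta$. The probability $p\in(0,1)$ of this choice is varied through the stimulus or the threshold, and $b=|2p-1|$ is the bias.

The CP of neuron $i$ is the probability that its response on a choice-1 trial exceeds its response on an independent choice-2 trial. With $\mathbf C$ the positive definite noise covariance, write

$$
\rho=\frac{(\mathbf C\mathbf w)_i}{\sqrt{C_{ii}\,\mathbf w^\top\mathbf C\mathbf w}},\qquad c(p)={\rm CP}_i(p)-\frac12,\qquad h(p)=\frac{c(p)}{c(1/2)} .
$$

For Gaussian noise and $\rho\to0$, the bias factor $h(p)$ tends to Haefner's factor

$$
g(p)=\frac{\exp\{-\frac12[\Phi^{-1}(p)]^2\}}{4p(1-p)}\ \ge 1, \tag{1}
$$

where $\Phi$ is the standard normal distribution function.

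We consider two classes of noise.

- The noise is *elliptical* if $\boldsymbol\eta=\mathbf C^{1/2}\boldsymbol\zeta$, where $\boldsymbol\zeta$ has a rotation-invariant law with no atom at the origin.
- It is *amplitude-modulated Gaussian* if, more specifically, $\boldsymbol\zeta=S\boldsymbol\xi$, where $\boldsymbol\xi$ is standard Gaussian and $S>0$ is an independent amplitude shared by all neurons.

In these definitions $\mathbf C$ matters only up to scale, and our bounds need no moment assumptions.

Two classical theorems single out these classes. Eaton (1986) showed that an integrable $\boldsymbol\zeta$ is rotation-invariant if and only if $E[\mathbf u^\top\boldsymbol\zeta\mid\mathbf v^\top\boldsymbol\zeta]=0$ whenever $\mathbf u\perp\mathbf v$. For centered noise with covariance $\mathbf C$, this condition says that the choice-triggered average $E[\boldsymbol\eta\,\mathbf 1_{\text{choice 1}}]/[p(1-p)]$ is a multiple of $\mathbf C\mathbf w$ for every read-out and threshold. Elliptical symmetry is therefore exactly what this part of Haefner's result requires. Schoenberg (1938) showed that a rotation-invariant law is a marginal of such a law in every higher dimension if and only if it is a scale mixture of Gaussians. The second class thus describes arbitrarily large populations.

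Changing the sign of $\rho$ changes the sign of $c$ and leaves $h$ unchanged, so we take $0<\rho<1$. Define

$$
c_0=\frac{\arcsin\rho}{\pi},\qquad
c_*=\begin{cases}\dfrac2\pi\arcsin\dfrac{\rho}{\sqrt2}&\text{for amplitude-modulated Gaussian noise,}\\[3mm] \dfrac\rho2&\text{for elliptical noise with } n\ge3,\end{cases}
\qquad \gamma=\frac{c_*}{c_0}.
$$

In the first case $1<\gamma<\sqrt2$, and in the second $1<\gamma<\pi/2$. The upper values are the limits as $\rho\to0$. All proofs are given in Methods.

**Theorem 1 (lower bound).** *For amplitude-modulated Gaussian noise, and for elliptical noise with $n\ge3$, every $0<\rho<1$ and $0<p<1$ satisfy*

$$
c(p)\ge c_0 \tag{2}
$$

*and*

$$
c(1/2)\le(1-b^2)\,c(p)+b^2c_* . \tag{3}
$$

*Consequently,*

$$
h(p)\ \ge\ \frac{1}{1+(\gamma-1)(2p-1)^2}. \tag{4}
$$

For Gaussian noise $c(1/2)=c_*$, so (3) reduces to $c(p)\ge c(1/2)$. Inequality (3) is thus the form in which the U-shape extends to the larger classes. The next result shows that (4) cannot be improved.

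**Theorem 2 (examples).** *Fix $\mathbf C$, $\mathbf w$, $\varepsilon>0$ and $1/2<p_1\le p_2<1$. There is an amplitude-modulated Gaussian noise, with finitely many amplitudes and covariance exactly $\mathbf C$, for which every neuron with $0<\rho<1$ satisfies*

$$
\left|\,h(p)-\frac1{1+(\gamma-1)(2p_1-1)^2}\right|<\varepsilon\qquad\text{for all }p\in[p_1,p_2].
$$

*For $n=3$ there is a bounded elliptical noise with covariance $\mathbf C$ that has the same property for the elliptical value of $\gamma$.*

*Hence, for every $\rho$ and $p$, the right side of (4) is the exact infimum of $h(p)$ over the respective class. The infimum over elliptical noise with a fixed number $n\ge3$ of neurons lies between these two values and tends to the amplitude-modulated Gaussian value as $n\to\infty$.*

A single noise law can therefore make biased CPs smaller than unbiased ones across any closed range of biases in $(0,1)$. Table 1 gives the size of the effect.

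| $p$ | 0.5 | 0.6 | 0.75 | 0.9 | 0.99 | $\to1$ |
|---|---|---|---|---|---|---|
| Gaussian, eq. (1) | 1 | 1.01 | 1.06 | 1.22 | 1.69 | $\infty$ |
| Infimum, amplitude-modulated Gaussian | 1 | 0.98 | 0.91 | 0.79 | 0.72 | $1/\sqrt2$ |
| Infimum, elliptical with $n\ge3$ | 1 | 0.98 | 0.88 | 0.73 | 0.65 | $2/\pi$ |

*Table 1. The bias factor $h(p)$ as $\rho\to0$. The last two rows are, up to rounding, lower bounds for every $\rho$.*

As an illustration, take Haefner's 1-pool model of detection. There $\rho^2$ is approximately the mean noise correlation within a large pool. Let $\rho=0.3$ and raise the detection rate from 0.5 to 0.9. With Gaussian noise the DP rises from 0.636 to 0.664. With the amplitude-modulated noise of Theorem 2 it falls from about 0.622 to about 0.597.

For amplitude-modulated Gaussian noise the weak-correlation limit is explicit. Let $S'$ be an independent copy of $S$, let $\lambda(a)=E[a/\sqrt{a^2+S'^2}]$, and define $t$ by $p=E\,\Phi(-t/S)$. Then

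$$
h_0(p):=\lim_{\rho\to0}h(p)=\frac{E\big[\lambda(S)\,e^{-t^2/(2S^2)}\big]}{4p(1-p)\,E\lambda(S)} . \tag{5}
$$

Two amplitudes already suffice for a reversal. If $S=20$ on one fifth of the trials and $S=1$ otherwise, then $t=3$ gives $p\approx0.089$ and $h_0\approx0.91$, whereas $g(p)\approx1.24$. Our last result bounds $h$ from above and shows that, at weak correlation, small fluctuations cannot cause a reversal.

**Theorem 3.** *Let the noise be amplitude-modulated Gaussian.*

*(a) For all $0<\rho<1$ and $0<p<1$, $h(p)\le2g(p)$. No constant smaller than 2 works for all $\rho$, $p$ and $S$.*

*(b) If $S^2$ is confined to an interval of the form $[v,3v]$, then $h_0(p)\ge1$ for all $p$.*

## 3 Discussion

For a thresholded linear read-out of stimulus-independent elliptical noise, we have found the exact lower envelope of the bias factor. It has a maximum at $p=1/2$, where the Gaussian curve has its minimum. Haefner's choice-triggered averages keep their form throughout this class, but the increase of CP with bias must be replaced by inequality (3).

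The closest earlier work is that of Chicharro et al. (2021). They also consider gain fluctuations, through the stimulus dependence that these induce in the covariance and hence in $\rho$. In our examples the covariance and $\rho$ are fixed, and the reversal comes from the shape of the distribution alone. In statistics, the Gaussian relation between $\rho$, $p$ and the area under the ROC curve appears in Fan et al. (2017) and Dey and Zipunnikov (2019). The constant $c_0$ is half of Kendall's tau, which is the same for all elliptical laws with a given $\rho$ (Lindskog et al., 2003). Inequality (2) says that two trials on opposite sides of a threshold are at least as often concordant as two arbitrary trials. We borrow two techniques: conditioning on independent amplitudes, used for Spearman's rho by Heinen and Valdesogo (2020), and Owen's (1956) integral over a triangle. We know of no earlier sharp bound on the bias factor beyond the Gaussian case.

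The results bear on both uses that Haefner proposed. First, a moderate fall of CP with bias does not refute a thresholded linear read-out. A fall below (4) does refute its combination with stimulus-independent elliptical noise, and Table 1 can be applied without knowing $\rho$. Second, no bias correction computed from $\mathbf C$, $\mathbf w$ and $p$ alone is accurate across these classes. It must return one number for both the Gaussian model and the example of Theorem 2. Its worst-case multiplicative error is therefore at least the square root of the ratio of their bias factors, which is 1.24 for $p=0.9$ and weak correlation.

Our extremal examples use widely separated amplitudes, and we do not suggest that they describe cortex. Theorem 3(b) gives a regime in which the minimum stays at $p=1/2$. We have not determined the exact upper envelope of $h$, or the exact elliptical infimum for each fixed $n\ge4$.

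## 4 Methods

Primes on random variables denote independent copies, and $E[Z;A]$ means $E[Z\mathbf 1_A]$. We write $\beta=\arcsin\rho$, $\sigma=\sqrt{1-\rho^2}$ and ${\rm clip}(x)=\max(-1,\min(1,x))$. From here on, $s$ and $s'$ denote amplitudes.

### Reduction to two variables

Put $X=\eta_i/\sqrt{C_{ii}}$ and $Y=\mathbf w^\top\boldsymbol\eta/\sqrt{\mathbf w^\top\mathbf C\mathbf w}$. These are projections of $\boldsymbol\zeta$ onto unit vectors with inner product $\rho$. They share a continuous symmetric law, so $H(x)=P(X\le x)-1/2$ is odd.

Choice 1 is an event of the form $\{Y>t\}$. Replacing $\boldsymbol\zeta$ by $-\boldsymbol\zeta$ shows that $c(p)=c(1-p)$. We therefore assume $t\ge0$, so that $b=2H(t)$. Define

$$
N(t)=E[H(X);Y>t]=\tfrac12E[{\rm sgn}(X-X');Y>t].
$$

In the last expectation, the event $\{Y>t,\,Y'>t\}$ contributes zero by exchangeability. The event $\{Y>t\ge Y'\}$ contributes $2p(1-p)c(p)$. Hence

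$$
4N(t)=(1-b^2)\,c(p). \tag{6}
$$

Since $|H|\le1/2$, the quantity $4N$ is a 1-Lipschitz function of $b$.

In polar coordinates, $Y=R\cos\varphi$ and $X=R\sin(\beta+\varphi)$, where $\varphi$ is uniform on $(-\pi,\pi)$ and independent of $R>0$. We have $Y>t$ exactly when $|\varphi|<a$, where $a=\arccos{\rm clip}(t/R)\in[0,\pi/2]$. Thus, for bounded $F$,

$$
E[F(X);Y>t]=\frac1{2\pi}E\int_{\beta-a}^{\beta+a}F(R\sin y)\,{\rm d}y . \tag{7}
$$

### Proof of inequality (2)

The polar representation gives $H(x)=\pi^{-1}E\arcsin{\rm clip}(x/R')$. By (7), $N(t)=E\,G(\beta)/(2\pi^2)$, where

$$
G(\beta)=\int_{\beta-a}^{\beta+a}k(y)\,{\rm d}y,\qquad k(y)=\arcsin{\rm clip}(\kappa\sin y),\qquad\kappa=R/R' .
$$

We claim that for all $\kappa>0$ and $a,\beta\in[0,\pi/2]$,

$$
G(\beta)\ge\frac{2\beta}\pi\,G(\pi/2). \tag{8}
$$

The function $k$ is odd, nondecreasing on $[-\pi/2,\pi/2]$ and nonincreasing on $[\pi/2,\pi]$. Also $G(0)=0$ and $G'(\beta)=k(\beta+a)-k(\beta-a)$.

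*Case $\kappa\le1$.* Here $k$ is Lipschitz. Its derivative $k'(y)=\kappa\cos y/\sqrt{1-\kappa^2+\kappa^2\cos^2y}$ is even, and nonincreasing on $[0,\pi]$. So $G''(\beta)=k'(\beta+a)-k'(|\beta-a|)\le0$ almost everywhere. Hence $G$ is concave, which gives (8).

*Case $\kappa>1$.* Here $k(y)\ge y$ on $[0,\pi/2]$. Also $G(\pi/2)\le\pi a$, because $k\le\pi/2$. For $\beta\le\pi/2-a$, oddness of $k$ gives

$$
G(\beta)=\int_{|\beta-a|}^{\beta+a}k(y)\,{\rm d}y\ \ge\ 2a\beta\ \ge\ \frac{2\beta}{\pi}G(\pi/2).
$$

On the remaining interval $[\pi/2-a,\pi/2]$, the term $k(\beta+a)$ is nonincreasing and $k(\beta-a)$ is nondecreasing, so $G$ is concave there. Inequality (8) holds at both endpoints of this interval, and hence throughout it.

For $\beta=\pi/2$ we have $X=Y$, so ${\rm CP}=1$ and $N(t)=p(1-p)/2$. Averaging (8) therefore gives $N(t)\ge p(1-p)\beta/\pi$, which is (2).

### Proof of inequalities (3) and (4)

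In both classes we can write $(X,Y)=S(X_1,Y_1)$, where $S>0$ is independent of $(X_1,Y_1)$ and the latter are the corresponding projections of a base vector $\boldsymbol\xi$. In the first class $\boldsymbol\xi$ is standard Gaussian. In the second class $\boldsymbol\xi$ is uniform on the unit sphere of $\mathbb R^3$. To see this, project $\boldsymbol\zeta$ onto a three-dimensional subspace containing both unit vectors and let $S$ be the length of the projection.

Put $H_s(x)=P(sX_1\le x)-1/2$, so that $H=E\,H_S$, and put

$$
J(s,s')=E[H_{s'}(sX_1);\,0<sY_1\le t].
$$

We will show that for all $s,s',t>0$,

$$
J(s,s')+J(s',s)\le2c_*\,H_s(t)\,H_{s'}(t). \tag{9}
$$

Averaging (9) over independent $S,S'$ gives $N(0)-N(t)\le c_*H(t)^2$. By (6), this is (3). Dividing (3) by $c(p)$ and using (2) gives $1/h(p)\le1-b^2+\gamma b^2$, which is (4).

**Proof of (9) for a Gaussian base.** Assume $s\ge s'$. Set

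$$
z=t/s,\qquad z'=t/s',\qquad \omega=\arctan(s/s'),\qquad\omega'=\pi/2-\omega,
$$

so that $z\le z'$ and $\omega\ge\omega'$. Let $\alpha(\omega)=\arcsin(\rho\sin\omega)$. Given $Y_1=y$, the variable $X_1$ is normal with mean $\rho y$ and variance $\sigma^2$. Hence

$$
E[H_{s'}(sX_1)\mid Y_1=y]=\Phi\!\left(\frac{\rho sy}{\sqrt{s'^2+\sigma^2s^2}}\right)-\frac12=\Phi\big(y\tan\alpha(\omega)\big)-\frac12 .
$$

So $J(s,s')$ is the standard Gaussian measure of the triangle $\{(y,v):0<y\le z,\ 0<v<y\tan\alpha(\omega)\}$. In polar coordinates,

$$
J(s,s')=\Delta(z,\alpha(\omega)),\qquad \Delta(z,\alpha)=\frac1{2\pi}\int_0^\alpha\Big(1-e^{-z^2/(2\cos^2\psi)}\Big){\rm d}\psi . \tag{10}
$$

Let $u(\omega)=\alpha(\omega)/\omega\le1$, $A=\Delta(z,\omega)$ and $B=\Delta(z',\omega')$. The integrand in (10) increases with $\psi$, so

$$
J(s,s')\le u(\omega)A,\qquad J(s',s)\le u(\omega')B .
$$

Because $\tan\omega=z'/z$, the numbers $A$ and $B$ are the Gaussian measures of the parts of the rectangle $[0,z]\times[0,z']$ below and above its diagonal. Therefore $A+B=H_s(t)H_{s'}(t)$.

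Moreover $A\ge B$. Indeed, the area-preserving map $(zx,z'y)\mapsto(zy,z'x)$, for $0<y<x<1$, sends the lower part onto the upper part. It increases the squared norm by $(z'^2-z^2)(x^2-y^2)\ge0$.

Next,

$$
\frac{{\rm d}\alpha}{{\rm d}\omega}=\frac{\rho\cos\omega}{\sqrt{\sigma^2+\rho^2\cos^2\omega}}
$$

is an increasing concave function of $\cos\omega\ge0$. It is therefore decreasing and concave in $\omega\in[0,\pi/2]$. The same then holds for $u(\omega)=\int_0^1\frac{{\rm d}\alpha}{{\rm d}\omega}(x\omega)\,{\rm d}x$. Using first $u(\omega)\le u(\omega')$ together with $A\ge B$, and then concavity, we get

$$
u(\omega)A+u(\omega')B\ \le\ \frac{u(\omega)+u(\omega')}2\,(A+B)\ \le\ u(\pi/4)\,(A+B).
$$

Since $u(\pi/4)=2c_*$, this proves (9).

**Proof of (9) for a spherical base.** Now $sY_1$ is uniform on $[-s,s]$, so $H_s(x)={\rm clip}(x/s)/2$. Given $sY_1=y\in[0,s]$, we have $sX_1=\rho y+\sigma\sqrt{s^2-y^2}\cos\psi$ with $\psi$ uniform.

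For $x,d\ge0$, the average $[H_{s'}(x+d)+H_{s'}(x-d)]/2$ is nondecreasing in $x$. It is nonincreasing in $d$, because the slope of $H_{s'}$ at $x+d$ is at most its slope at $x-d$. It follows that

$$
M(y)=E[H_{s'}(sX_1)\mid sY_1=y]
$$

is nondecreasing on $[0,s]$ and satisfies $M(y)\le H_{s'}(\rho y)\le\rho y/(2s')$. Also $J(s,s')=(2s)^{-1}\int_0^{\min(t,s)}M(y)\,{\rm d}y$. These facts hold for either ordering of the amplitudes. Assume now $s\le s'$ and consider three ranges of $t$.

*Range $t\le s$.* Each term on the left of (9) is at most $\rho t^2/(8ss')$. The right side equals $\rho t^2/(4ss')$.

*Range $t\ge s'$.* Here $J(s,s')=E[H_{s'}(sX_1);Y_1>0]$. Apply (7) to $s(X_1,Y_1)$ at threshold zero, where $a=\pi/2$. Differentiation gives

$$
\frac{\partial}{\partial\rho}J(s,s')=\frac{E\,H_{s'}(R\sigma)}{\pi\sigma}.
$$

This is nondecreasing in $\rho$, because $H_{s'}$ is concave on $[0,\infty)$ and vanishes at 0. The same applies to $J(s',s)$, so the left side of (9) is convex in $\rho$. It equals 0 at $\rho=0$. At $\rho=1$ it equals $\int_0^\infty{\rm d}(H_sH_{s'})=1/4$. It is therefore at most $\rho/4$, which is the right side.

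*Range $s\le t\le s'$.* The term $J(s,s')$ is constant in $t$, and $J(s',s)$ is convex in $t$ because its integrand is nondecreasing. The right side of (9) is linear in $t$. The inequality holds at both endpoints by the previous cases, and hence in between. This completes the proof of Theorem 1. ∎

The restriction $n\ge3$ is needed. If $\boldsymbol\zeta$ is uniform on a circle, then $\kappa=1$, $a=\pi p$ and $G'(0)=2a$. So $h(p)\to1/(1+b)$ as $\rho\to0$, which violates (4) for $b>0$.

### Proof of Theorem 2

For either base vector, a constant amplitude gives $c(1/2)=c_*$. For the Gaussian base this follows from (10) with $s=s'$ and $t\to\infty$. For the spherical base, $4E[X_1/2;Y_1>0]=2\rho\,E[Y_1;Y_1>0]=\rho/2$. In both cases (7) gives $E[{\rm sgn}X_1;Y_1>0]=c_0$.

Let $q=2p_1-1$. For $K>1$ and an integer $m\ge1$, let $S=K^j$ with probability $q_j$, where

$$
q_0=q,\qquad q_1=\dots=q_m=\frac{1-q}{m}.
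$$

Then

$$
N(t)=\sum_{j,k}q_jq_k\,E[H_1(K^{j-k}X_1);\,K^jY_1>t].
$$

Take $t=K^{\ell+1/2}$ with $0\le\ell\le m$, and let $K\to\infty$. The bias tends to $b_\ell=\sum_{j\le\ell}q_j$. By dominated convergence, the expectation in the $(j,k)$ term tends to

- $0$, if $j\le\ell$ or $k>j$;
- $c_*/4$, if $k=j>\ell$;
- $c_0/2$, if $j>\ell$ and $k<j$.

Since $2\sum_{j>\ell,\,k<j}q_jq_k+\sum_{j>\ell}q_j^2=1-b_\ell^2$, we obtain

$$
4N(t)\ \longrightarrow\ c_0(1-b_\ell^2)+(c_*-c_0)\sum_{j>\ell}q_j^2 .
$$

The same computation at $t=0$ gives $c(1/2)\to c_0+(c_*-c_0)\sum_{j\ge0}q_j^2$.

Now $\sum_{j\ge1}q_j^2\le1/m$, and the points $b_\ell$ form a grid on $[q,1]$ of mesh at most $1/m$. Recall that $4N$ is 1-Lipschitz in $b$. Letting first $K\to\infty$ and then $m\to\infty$, we conclude from (6) that

$$
c(1/2)\to c_0\,[1+(\gamma-1)q^2],\qquad c(p)\to c_0\quad\text{uniformly for } q\le b\le2p_2-1 .
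$$

This is the stated limit for $h$. The construction does not depend on $\rho$, so one choice of $m$ and $K$ serves all of the finitely many neurons. Multiplying $S$ by a constant makes the covariance exactly $\mathbf C$ and does not affect $h$.

It remains to treat elliptical noise with a fixed $n\ge3$. The two bounds on its infimum follow from Theorem 1 and from the fact that this class contains the amplitude-modulated Gaussian laws.

For the limit, note that two coordinates of a uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^n$ have density $\frac{n-2}{2\pi n}(1-|x|^2/n)^{(n-4)/2}$ on $|x|^2<n$. By Scheffé's lemma, their total variation distance $\delta_n$ from a standard Gaussian pair tends to zero (see Diaconis and Freedman, 1987, for rates). Mixing over the radius shows that every elliptical pair $(X,Y)$ is within $\delta_n$ of an amplitude-modulated Gaussian pair with the same $\rho$.

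At equal $t$, the two values of $4N$ differ by at most $8\delta_n$, and the two values of $b$ by at most $\delta_n$. At equal $p$, the two values of $c(p)$ therefore differ by at most $9\delta_n/(1-b^2)$. All these values lie in $[c_0,1/2]$, so the two bias factors differ by an amount that tends to zero uniformly over the class. ∎

### Proof of equation (5) and Theorem 3

Subtract (10) from its limit as $t\to\infty$ and average over the amplitudes. With $\omega=\arctan(S/S')$, this gives

$$
N(t)=\frac1{2\pi}E\int_0^{\alpha(\omega)}e^{-t^2/(2S^2\cos^2\psi)}\,{\rm d}\psi . \tag{11}
$$

By dominated convergence, $N(t)/\rho\to E[\lambda(S)e^{-t^2/(2S^2)}]/(2\pi)$ as $\rho\to0$. Together with (6), this proves (5).

**(a)** The function $I(p)=\exp\{-\frac12[\Phi^{-1}(p)]^2\}$ is concave, since $I'(p)=-\sqrt{2\pi}\,\Phi^{-1}(p)$. Using $\alpha(\omega)\le\beta$ in (11) and then Jensen's inequality,

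$$
N(t)\le\frac\beta{2\pi}E\,I\big(\Phi(-t/S)\big)\le\frac\beta{2\pi}I(p).
$$

Thus $c(p)\le2c_0\,g(p)$. Since $c(1/2)\ge c_0$ by (2), we get $h(p)\le2g(p)$.

For sharpness, fix $q\in(0,1)$ and $t>0$. Let $S=K^{-j}$ with the probabilities $q_j$ used above, and let first $K\to\infty$ and then $m\to\infty$. Then

$$
p\to q\,\Phi(-t),\qquad\lambda(1)\to1-q+\frac q{\sqrt2}\ge1-q,\qquad E\lambda(S)\to\frac{1+(\sqrt2-1)q^2}2\le\frac{1+q}2 .
$$

By (5), the limit of $h_0(p)/g(p)$ is at least

$$
\frac{2(1-q)}{1+q}\cdot\frac{q\,I(\Phi(-t))}{I(q\,\Phi(-t))}.
$$

The second factor tends to 1 as $t\to\infty$, because $I(p)\sim p\sqrt{4\pi\log(1/p)}$ as $p\to0$. Letting $q\to0$ shows that the constant 2 cannot be lowered.

**(b)** Both $\lambda(S)$ and $e^{-t^2/(2S^2)}$ are nondecreasing in $S$, so their covariance is nonnegative. By (5), it suffices to prove $E[1-e^{-t^2/(2S^2)}]\le b^2$ for $t>0$.

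Let $\mu$ be the standard Gaussian measure in the plane and $D_r$ the centered disc of radius $r$. Put $z=t/S$, $z'=t/S'$ and $Q=[-z,z]\times[-z',z']$. The two sides of the required inequality are $E\mu(D_z)$ and $E\mu(Q)$. By symmetry, it is enough to show that

$$
\mu(Q)\ge\tfrac12\,[\mu(D_z)+\mu(D_{z'})]\qquad\text{whenever } z\le z'\le\sqrt3\,z .
$$

The Gaussian density is a positive mixture of indicators of centered discs. It therefore suffices to show, for every $r>0$, that

$$
{\rm area}(Q\cap D_r)\ge\frac\pi2\,\big[\min(r,z)^2+\min(r,z')^2\big].
$$

Rescale so that $z=1$. Equality holds for $r\le1$, and the case $r>z'$ follows from the case $r=z'$. For $1\le r\le z'\le\sqrt3$, the difference between the two sides is

$$
L(r)=2\sqrt{r^2-1}+2r^2\arcsin\frac1r-\frac\pi2(1+r^2).
$$

Its derivative $r\,[4\arcsin(1/r)-\pi]$ changes sign once, from positive to negative. So the minimum of $L$ on $[1,\sqrt3]$ is at an endpoint. We have $L(1)=0$, and $\arcsin x>x$ gives $L(\sqrt3)>2(\sqrt2+\sqrt3-\pi)>0$. ∎
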